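# Worst-Case Analysis of Simulated Annealing with Uncertain Transition Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharp convergence theory of simulated annealing assumes that each transition probability is comparable to a known power of $e^{-1/T_k}$. We study finite-state processes whose transition probabilities are only known to lie between constant multiples of two such powers. Within these bounds they may depend arbitrarily on time and on the past. For every nonincreasing schedule, we bound the worst-case probability of occupying a given state at time $n$ from above and below. Both bounds come from one triangular recursion and differ only in the values of two constants.

For any partition $\{I,J\}$ of the states and any schedule decreasing to zero, this gives a necessary and sufficient condition for convergence to $I$ uniformly over the class. For $T_k=T/\log(k+2)$ and all but finitely many $T$, it gives the exact worst-case exponent. These results correct and sharpen the main convergence theorem of Gelfand and Mitter. The worst case can be strictly worse than the behavior under every fixed choice of the powers.

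## 1. Introduction

Simulated annealing looks for low values of an energy $U_i$ on a finite set $\Omega$. It runs a Markov chain $\{x_k\}$ whose uphill moves become rarer as a temperature $T_k$ falls. Write $\epsilon_k=e^{-1/T_k}$. Given a proposal matrix $Q$, the chain moves from $i$ to $j\ne i$ at time $k$ with probability

$$q_{ij}\,\epsilon_k^{(U_j-U_i)^+}. \tag{1.1}$$

If $\{I,J\}$ divides $\Omega$ into acceptable and unacceptable states, one asks whether $P\{x_k\in J\}$ tends to zero, and how fast.

The main convergence theorem of Gelfand and Mitter [1, Theorem 4.2] concerns $T_k=T/\log k$. Let $U_{ij}$ be the least total climb along a path from $i$ to $j$, and put

$$U^*=\max_{j\in J}U_{jI},\qquad \gamma=\min_{j\in J}(U_{Ij}-U_{jI}).$$

Under an aperiodicity condition, the theorem asserts that $P\{x_k\in J\}=O(k^{-\gamma/T})$ when $T>U^*$ and $0<\gamma<\infty$. Its authors stress that their argument rests only on upper bounds for some transition probabilities and lower bounds for others. They propose to use this feature to treat changing proposals, errors in the measured energy, and state-dependent temperatures.

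Later work is much sharper, but needs more information about the chain. Hajek [2] found the exact condition on the schedule under weak reversibility. Tsitsiklis [3] dispensed with reversibility, and recurrence and tail events were studied in [4] and [5]. Chiang and Chow [6] obtained the asymptotics of the state probabilities under slow cooling. Catoni [7] and Trouvé [8] proved finite-time estimates and found the best exponent for convergence to the ground states. In all of these works, the upper and lower bounds on a transition probability have the same exponent. The results on noisy annealing in [9] and [10] require the errors to vanish as the temperature falls.

Chains with interval-valued transition probabilities are the subject of [11]. Control problems with rare transitions are studied in [12], for criteria under which stationary controls are optimal. To our knowledge, the best conclusion that can be drawn from unmatched bounds on an annealing chain has not been determined.

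We determine it here. We assume only that

$$K^{-1}\epsilon_k^{V^+_{ij}}\ \le\ P\{x_{k+1}=j\mid\mathcal F_k\}\ \le\ K\epsilon_k^{V^-_{ij}}\qquad\text{on }\{x_k=i\},\quad j\neq i, \tag{1.2}$$

where $0\le V^-_{ij}\le V^+_{ij}\le\infty$, the $\sigma$-field $\mathcal F_k$ describes the past, and $T_k$ is nonincreasing. The process need not be Markov, reversible or irreducible.

In Section 2 we define a depth for each state and a cost for entering it from a deeper state. In Section 3 we prove the two-sided finite-time estimate. In Section 4 we derive an explicit exponent $\Gamma$, and show for $T_k\to0$ that convergence to $I$ is uniform over the class exactly when $\Gamma>0$. For $T_k=T/\log(k+2)$, with $T$ not equal to a depth and $\Gamma<\infty$, the worst-case failure probability has exact order $n^{-\Gamma/T}$. We also find the best exponent that a nonincreasing schedule can guarantee at a given horizon. Finally we compare with [1]. Its Theorem 4.2 turns out to be false for some nonsymmetric $Q$, so its exponent has to be replaced in general.

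## 2. Notation and Preliminaries

Throughout, $N=|\Omega|\ge2$, the sequence $\epsilon_k\in(0,1)$ is nonincreasing, and $\epsilon^\infty=0$.

We work in a setting slightly wider than (1.2). For each $i$, let $\mathcal V_i$ be a finite nonempty set of vectors $(v_j)_{j\ne i}$ with entries in $[0,\infty]$. A *selection* is a matrix $V$ whose $i$th row lies in $\mathcal V_i$ for every $i$.

Fix $K\ge1$. An adapted process, with any initial law, is *admissible* if, almost surely on $\{x_k=i\}$, the vector $(P\{x_{k+1}=j\mid\mathcal F_k\})_{j\ne i}$ lies in the convex hull of

$$\big\{(b_j\epsilon_k^{v_j})_{j\ne i}:\ v\in\mathcal V_i,\ b_j\in\{K^{-1},K\}\big\}.$$

Condition (1.2) is the case $\mathcal V_i=\prod_{j\ne i}\{V^-_{ij},V^+_{ij}\}$.

Our lower bounds use a narrower class. Fix numbers $a_{ij}\ge0$ such that $\sum_{j\ne i}a_{ij}<1$, and such that $a_{ij}\ge1/K$ whenever some selection has $V_{ij}<\infty$. A *switching process* chooses a selection $V$ at each time $k$, possibly at random and using its past. It then moves from $i$ to $j\neq i$ with probability $a_{ij}\epsilon_k^{V_{ij}}$. Switching processes are admissible.

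We assume that $K$ is large enough for such $a_{ij}$ to exist; $K\ge N$ suffices. All our upper bounds hold for smaller $K$ by inclusion. The letters $c,C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on the sets $\mathcal V_i$, on $K$ and on the $a_{ij}$.

**Example 2.1** The following versions of the modifications proposed in [1] are admissible for large $K$. In the first two, $V^\pm_{ij}=\infty$ when $q_{ij}=0$.

- The energy difference in (1.1) carries an arbitrary error of size at most $\delta$. Take $V^\pm_{ij}=(U_j-U_i\pm\delta)^+$.
- The temperature is chosen from $[T_k,bT_k]$ by any rule. Take $V^+_{ij}=(U_j-U_i)^+$ and $V^-_{ij}=V^+_{ij}/b$.
- The proposal matrix is chosen from a finite list by any rule. Put one vector in $\mathcal V_i$ for each matrix. ◀

We next define depths and costs, using spanning forests in the manner of Freidlin and Wentzell [13]. A *forest* $F$ is a set of arrows $x\to y$ on $\Omega$ with no cycle and with at most one arrow leaving each state. A state with no outgoing arrow is a *root*, and $F(x)$ denotes the root reached from $x$. For $0\le s<\infty$ put

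$$V_s(F)=\sum_{(x\to y)\in F}V_{xy}+s\cdot\#\{\text{roots of }F\},$$

$$\rho^V_s(i,j)=\min_{F:\,F(i)=j}V_s(F)-\min_FV_s(F),\qquad \rho_s(i,j)=\min_{\text{selections }V}\rho_s^V(i,j).$$

The function $s\mapsto\rho_s(j,j)$ is continuous and vanishes at $0$. The *depth* of $j$ is

$$h_j=\sup\{s:\rho_s(j,j)=0\}\in[0,\infty]. \tag{2.1}$$

When $h_j<\infty$, the *entry costs* and the set of deeper states are

$$\gamma_{ij}=\rho_{h_j}(i,j)\in[0,\infty],\qquad D_j=\{i:h_i>h_j\}. \tag{2.2}$$

Note that $\gamma_{jj}=0$. Informally, the process can be kept at $j$ for a time $\epsilon^{-h_j}$, and $\epsilon^{\gamma_{ij}}$ is the best chance of bringing it there from $i$ in that time.

We need a way to follow functions of $\epsilon$ along a schedule. A positive function $f$ on $(0,1)$ has *order* $\alpha\in\mathbb R$ if $\log(f(\epsilon)/\epsilon^\alpha)$ has bounded variation. The zero function has order $\infty$.

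Sums, maxima, products and quotients (with nonzero denominator) of functions that have an order again have one. The order of a sum or maximum is the least of the orders. A function of order $\alpha$ is comparable to $\epsilon^\alpha$, and it has bounded variation if $\alpha\ge0$. Given finitely many functions of finite order, the monotonicity of $\epsilon_k$ provides numbers $\omega_k\ge0$ such that each of them, with its order $\alpha$, satisfies

$$e^{-\omega_k}\le\frac{f(\epsilon_{k+1})}{f(\epsilon_k)}\Big(\frac{\epsilon_k}{\epsilon_{k+1}}\Big)^{\alpha}\le e^{\omega_k},\qquad\sum_k\omega_k\le C. \tag{2.3}$$

The bound $C$ does not depend on the schedule.

Let $Lf(x)=\sum_{y\ne x}r_{xy}(f(y)-f(x))$ be a generator with rates $r_{xy}\ge0$. Let $\kappa\ge0$ be a function on $\Omega$, also regarded as a diagonal matrix. Give a forest the weight

$$w(F)=\prod_{(x\to y)\in F}r_{xy}\prod_{\text{roots }x}\kappa_x,$$

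and let $w_y(F)$ be this product with the factor $\kappa_y$ omitted. The matrix forest theorem, a case of the theorem in [14], states that

$$\det(\kappa-L)=\sum_Fw(F),\qquad \operatorname{adj}(\kappa-L)_{xy}=\sum_{F:\,F(x)=y}w_y(F). \tag{2.4}$$

When $G=(\kappa-L)^{-1}$ exists, it follows that $0\le G(x,y)\le G(y,y)$. Also $\sum_yG(x,y)\kappa_y=1$, because $L$ annihilates constants. By the resolvent identity, $G$ decreases entrywise as $\kappa$ increases.

For $\lambda>0$, let $R_\lambda=\lambda(\lambda-L)^{-1}$, a stochastic matrix. Suppose that the rates are positive constants times $\epsilon^{V_{xy}}$, for any matrix $V$ with entries in $[0,\infty]$. Suppose also that $\lambda$ is a positive constant times $\epsilon^s$. Then (2.4) shows that

$$R_\lambda(i,j)\text{ has order }\rho^V_s(i,j). \tag{2.5}$$

**Example 2.2** Take (1.1) with $Q$ symmetric and irreducible, so that there is a single selection. Give each edge $\{x,y\}$ of the graph of $Q$ the weight $\max(U_x,U_y)$. Join every $x$ to a new vertex by an edge of weight $U_x+s$. Forests of finite cost correspond to spanning trees of the enlarged graph, and $V_s(F)$ is the weight of the tree minus $\sum_xU_x$.

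An edge lies in some minimum spanning tree exactly when no path of strictly lighter edges joins its ends. Hence $h_j$ is the least height above $U_j$ at which a state of lower energy can be reached from $j$. This is Hajek's depth [2]. ◀

**Example 2.3** Let $Q$ be symmetric with positive diagonal, and let its graph be a star. The center $0$ has energy $H$, and the leaves have energies $U_1<\dots<U_r<H-\delta$. Allow errors of size at most $\delta$, and take $a_{ij}=q_{ij}$. A selection gives cost $0$ to the moves out of the center, and cost $v_j=H-U_j\pm\delta$ to the move out of leaf $j$.

With unit prefactors, for leaves $i$ and $j$,

$$R_\lambda(0,j)=\frac{(\lambda+\epsilon^{v_j})^{-1}}{1+\sum_l(\lambda+\epsilon^{v_l})^{-1}},\qquad R_\lambda(i,j)=\frac{\lambda1_{\{i=j\}}+\epsilon^{v_i}R_\lambda(0,j)}{\lambda+\epsilon^{v_i}}.$$

Thus $\rho^V_s(j,j)=0$ exactly when $s\le v_j$ or $v_j=\max_lv_l$. It follows that $h_j=\infty$ if $U_j\le U_1+2\delta$. For the other leaves $j$, and leaves $i\neq j$,

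$$h_j=H-U_j+\delta,\qquad\gamma_{ij}=(U_j-U_i-2\delta)^+.$$

The center has depth $0$. ◀

Finally, let $\mathcal G$ be the finite family of generators with rates $b_{xy}\epsilon^{V_{xy}}$, where $V$ is a selection and $b_{xy}\in\{K^{-1},K\}$. By convexity, every admissible process satisfies

$$E[f(x_{k+1})\mid\mathcal F_k]\le f(x_k)+\max_{L\in\mathcal G}Lf(x_k), \tag{2.6}$$

with the generators evaluated at $\epsilon=\epsilon_k$. The following lemma is Howard's policy improvement principle [15]. It is proved in the Appendix.

**Lemma** Fix $\epsilon$ and functions $\kappa,g\ge0$. Suppose that $\kappa-L$ is invertible for every $L\in\mathcal G$. Then the coordinatewise maximum $\varphi=\max_{L\in\mathcal G}(\kappa-L)^{-1}g$ satisfies $L\varphi\le\kappa\varphi-g$ for every $L\in\mathcal G$.

## 3. Finite-time Behavior

We begin with the quantity that appears in both bounds. Fix $\theta>0$. If $h_j=\infty$, put $y_k(j)=1$ for all $k$. For the remaining states, taken in order of decreasing depth, put $y_0(j)=1$ and

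$$z_k(j)=\max_{i\in D_j}\epsilon_k^{\gamma_{ij}}y_k(i),\qquad y_{k+1}(j)=e^{-\theta\epsilon_k^{h_j}}y_k(j)+\big(1-e^{-\theta\epsilon_k^{h_j}}\big)z_k(j). \tag{3.1}$$

The proof of Proposition 3.1 shows that $D_j$ is nonempty. We write $y^\theta$ when the value of $\theta$ matters. Induction on the depth and on $k$ gives

$$1\ge y_k(j)\ge y_{k+1}(j)\ge z_k(j)\ge z_{k+1}(j). \tag{3.2}$$

Put $\Lambda_j(m,n)=\sum_{k=m}^{n-1}\epsilon_k^{h_j}$.

We need three propositions. The first gives a Lyapunov function that works for all selections at once.

**Proposition 3.1** Let $h_j<\infty$ and $\lambda=\epsilon^{h_j}$. There are $\theta>0$ and functions $\varphi_\epsilon:\Omega\to[0,\infty)$ such that $\varphi_\epsilon(j)\ge1$, each $\varphi_\epsilon(x)$ has order $\gamma_{xj}$, and

$$L\varphi_\epsilon(x)\le-\theta\lambda\varphi_\epsilon(x)+C\lambda\epsilon^{\gamma_{xj}}1_{D_j}(x) \tag{3.3}$$

for all $L\in\mathcal G$, $x\in\Omega$ and $\epsilon\in(0,1)$.

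**Proof** Write $D=D_j$ and fix $L\in\mathcal G$.

We first show that $G=(\lambda1_D-L)^{-1}$ exists. Let $\pi$ be the invariant law of a closed communicating class of $L$. Some fixed state $x$ of the class has $\pi(x)\ge1/N$ along a sequence $\epsilon\to0$. For every $\lambda'>0$,

$$\pi(x)=(\pi R_{\lambda'})(x)\le R_{\lambda'}(x,x).$$

By (2.5), $\rho_s(x,x)=0$ for all $s$. So $h_x=\infty$ and $x\in D$. Every state therefore leads to $D$, and the determinant in (2.4) is positive.

Next we show that the entries of $\lambda G$ are bounded. Let $G(x,x)$ be a diagonal entry of least order, and call that order $-s$. The row sums of $G$ are then at most $C_0\epsilon^{-s}$ for a constant $C_0$. Suppose that $s>h_j$. Then $x\notin D$, since the diagonal entries indexed by $D$ are at most $1/\lambda$. Put

$$\lambda'=\epsilon^s/(2C_0),\qquad G'=(\lambda'+\lambda1_D-L)^{-1}.$$

We have $G'=G-\lambda'G'G$ and $G'\le G$. Since $G(x,x)$ is the largest entry in its column,

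$$G'(x,x)\ge G(x,x)-\lambda'C_0\epsilon^{-s}G(x,x)=\tfrac12G(x,x).$$

Consequently $R_{\lambda'}(x,x)\ge\lambda'G'(x,x)\ge c$. This gives $h_x\ge s>h_j$, contradicting $x\notin D$. Hence $s\le h_j$, and $\lambda G$ is bounded.

By (2.4), $\operatorname{adj}(\lambda1_D-L)\le\operatorname{adj}(2\lambda-L)$ entrywise. By the bound just proved,

$$\frac{\det(2\lambda-L)}{\det(\lambda1_D-L)}=\det\big(\mathrm{Id}+\lambda G(2-1_D)\big)\le C.$$

Therefore, entrywise,

$$(\lambda1_D-L)^{-1}\le C(2\lambda-L)^{-1}. \tag{3.4}$$

Now let $L$ vary, and define

$$u=\max_{L\in\mathcal G}\lambda(\lambda-L)^{-1}1_{\{j\}},\qquad \varphi=\max_{L\in\mathcal G}\lambda(\lambda1_D-L)^{-1}u.$$

By (2.5), $u(x)$ has order $\gamma_{xj}$. In particular $u(j)\ge c$.

The Lemma gives $Lu\le\lambda u$ for every $L\in\mathcal G$, so that $\lambda(2\lambda-L)^{-1}u\le u$. With (3.4) this yields $\varphi\le Cu$. In the other direction,

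$$\varphi\ge\max_{L\in\mathcal G}\lambda(\lambda-L)^{-1}u\ge u(j)\,u\ge cu.$$

Each $\varphi(x)$ has an order by (2.4), and these inequalities show that the order is $\gamma_{xj}$.

A second application of the Lemma gives $L\varphi\le\lambda1_D\varphi-\lambda u$. Since $\varphi\le Cu$, this implies (3.3). Multiplying $\varphi$ by a constant makes $\varphi(j)\ge1$. ∎

In the next two propositions, the *$V$-chain* is the switching process that always uses the selection $V$. We write $L$ for the generator with rates $a_{xy}\epsilon^{V_{xy}}$, and $P_k=\mathrm{Id}+L$ for the transition matrix at $\epsilon=\epsilon_k$. The first of the two shows that a state can be held for the time indicated by its depth.

**Proposition 3.2** There is a constant $B>0$ such that, for each $j$, some $V$-chain satisfies

$$P\{x_n=j\mid x_m=j\}\ge c\,e^{-B\Lambda_j(m,n)}\qquad\text{for all }m\le n.$$

**Proof** Let $\lambda=\epsilon^{h_j}$. If $h_j<\infty$, choose $V$ so that $R_\lambda(j,j)$ has order $0$.

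If $h_j=\infty$, then $\lambda=0$. In this case choose $V$ with $\rho_s^V(j,j)=0$ for arbitrarily large $s$, and put $R_0=\lim_{\lambda'\downarrow0}R_{\lambda'}$. By (2.4), this limit retains just those forests of finite cost that have the fewest roots. For large $s$, all minimizers of $V_s$ are among them. So $R_0(j,j)$ has order $0$ as well.

In both cases $R_\lambda L=\lambda(R_\lambda-\mathrm{Id})$. The row vector $\mu=R_\lambda(j,\cdot)/R_\lambda(j,j)$ has entries of nonnegative order. Its values $\mu_k$ at $\epsilon_k$ are therefore bounded, and $\sum_k\|\mu_{k+1}-\mu_k\|_1\le C$. Moreover,

$$\mu_k(j)=1,\qquad(\mu_kP_k)(x)=(1+\epsilon_k^{h_j})\mu_k(x)\quad(x\ne j).$$

Define row vectors $\nu_k$, for $k\ge m$, by $\nu_k(j)=1$ and

$$\nu_k(x)=\sum_{t=m}^{k-1}P\{x_{t+1},\dots,x_k\ne j,\ x_k=x\mid x_t=j\}\qquad(x\ne j).$$

Away from $j$ we have $\nu_m=0$ and $\nu_{k+1}=\nu_kP_k$. Thus $e_k=\sum_x(\nu_k(x)-\mu_k(x))^+$ satisfies $e_m=0$ and

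$$e_{k+1}\le e_k+C\epsilon_k^{h_j}+\|\mu_{k+1}-\mu_k\|_1.$$

Put $b_t=P\{x_{t+1},\dots,x_n\ne j\mid x_t=j\}$. We obtain

$$\sum_{t=m}^{n-1}b_t=\sum_{x\ne j}\nu_n(x)\le e_n+C\le C\big(1+\Lambda_j(m,n)\big). \tag{3.5}$$

We finish with a nonstationary form of a lower bound for renewal sequences (cf. [16]). Let $g_t=P\{x_n=j\mid x_t=j\}$. Conditioning on the first return to $j$ gives

$$g_t\ge(1-b_t)\min_{t<t'\le n}g_{t'}.$$

By backward induction, $g_m\ge\prod_{t=m}^{n-1}(1-b_t)$. Since $b_t\le\sum_{x\ne j}a_{jx}<1$, the product is at least $\exp(-C\sum_tb_t)$. Now apply (3.5). ∎

The last proposition shows that the entry costs can be attained, however quickly the temperature falls.

**Proposition 3.3** There is a constant $M>0$ such that, whenever $h_i>h_j$, some $V$-chain satisfies

$$P\{x_k=j\text{ for some }m\le k\le n\mid x_m=i\}\ge c\,\epsilon_n^{\gamma_{ij}}$$

for all $m\le n$ with $\Lambda_j(m,n)\ge M$.

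**Proof** We may assume that $\gamma_{ij}<\infty$. Choose $V$ with $\rho^V_{h_j}(i,j)=\gamma_{ij}$, and put $\lambda=\epsilon^{h_j}$.

For the moment fix $\epsilon$, and let $\tau$ be the hitting time of $j$ for the stationary chain $\mathrm{Id}+L$. For a set $A\ni j$, put

$$f^A_\lambda(x)=E_x\big[(1+\lambda)^{-\tau};\ \tau<\infty,\ x_0,\dots,x_\tau\in A\big].$$

This function equals $1$ at $j$, vanishes outside $A$, and satisfies $Lf^A_\lambda=\lambda f^A_\lambda$ on $A\setminus\{j\}$. It is therefore the $j$th column of $R_\lambda$ for the generator in which $j$ and the states outside $A$ are made absorbing. By (2.5), $f^A_\lambda(x)$ and $f^A_{2\lambda}(x)$ have one and the same order.

Let $\alpha(x)$ be the order of $f_\lambda^\Omega(x)$, and put $\beta=\alpha(i)$. Since $f^\Omega_\lambda(i)=R_\lambda(i,j)/R_\lambda(j,j)$, we have $0\le\beta\le\gamma_{ij}$. Take $A=\{x:\alpha(x)\le\beta\}$, which contains $i$ and $j$. By the strong Markov property,

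$$0\le f^\Omega_\lambda-f^A_\lambda\le\sum_{x\notin A}f^\Omega_\lambda(x)=o(\epsilon^\beta).$$

Hence $f^A_\lambda(x)$ has order $\alpha(x)$ for every $x\in A$.

We now follow the schedule. Let $f_k$ and $\hat f_k$ be the values at $\epsilon_k$ of $\epsilon^{-\beta}f^A_{2\lambda}$ and $\epsilon^{-\beta}f^A_\lambda$, respectively. Then $f_k\le\hat f_k\le C_1f_k$ for a constant $C_1$, and $f_k(i)\ge c$. By (2.3), for $x\in A$,

$$f_{k+1}(x)\ge e^{-\omega_k}r_k(x)f_k(x),\qquad \hat f_{k+1}(x)\le e^{\omega_k}r_k(x)\hat f_k(x), \tag{3.6}$$

where $r_k(x)=(\epsilon_k/\epsilon_{k+1})^{\beta-\alpha(x)}\ge1$.

Put $\lambda_k=\epsilon_k^{h_j}$, $\xi_m=1$ and $\eta_m=1/(2C_1)$. For $k\ge m$ define

$$\xi_{k+1}=\frac{e^{\omega_k}\xi_k}{1+2\lambda_k},\qquad\eta_{k+1}=\frac{e^{-\omega_k}\eta_k}{1+\lambda_k},\qquad g_k=(\xi_kf_k-\eta_k\hat f_k)^+.$$

By (3.6),

$$g_{k+1}\ge\Big(\frac{\xi_kf_k}{1+2\lambda_k}-\frac{\eta_k\hat f_k}{1+\lambda_k}\Big)^+.$$

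Jensen's inequality now gives $P_kg_{k+1}\ge g_k$ on $A\setminus\{j\}$. The same inequality holds outside $A$, where $g_k=0$. So $g_k(x_k)$, stopped when the $V$-chain hits $j$, is a submartingale.

Its initial value is $g_m(i)\ge f_m(i)/2\ge c$. For $m\le k\le n$ we have $g_k(j)\le C\epsilon_n^{-\beta}$. Finally,

$$\frac{\xi_n}{\eta_n}\le C\prod_{k=m}^{n-1}\frac{1+\lambda_k}{1+2\lambda_k}\le Ce^{-\Lambda_j(m,n)/3}.$$

If $M$ is large enough, this ratio is at most $1$, and then $g_n=0$. Optional stopping shows that the hitting probability is at least $c\epsilon_n^\beta\ge c\epsilon_n^{\gamma_{ij}}$. ∎

We can now prove the main estimate.

**Theorem 3.1** There are positive constants $c,C,\theta_1,\theta_2$, depending only on the $\mathcal V_i$, $K$ and the $a_{ij}$, with the following property. For every nonincreasing schedule, every $n\ge0$ and every $j\in\Omega$:

(i) every admissible process satisfies $P\{x_n=j\}\le C\,y_n^{\theta_1}(j)$;

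(ii) some switching process satisfies $P\{x_n=j\}\ge c\,y_n^{\theta_2}(j)$.

**Proof** Both parts are proved by induction in order of decreasing depth. If $h_j=\infty$, then (i) is trivial and (ii) is Proposition 3.2. So let $h_j<\infty$.

(i) Let $\theta_1$ be the least of the constants $\theta$ in Proposition 3.1. With $\varphi$ the function belonging to $j$, put $v_k=E\varphi_{\epsilon_k}(x_k)$. Then $P\{x_k=j\}\le v_k$ and $v_0\le C$.

The orders of $\varphi$ are nonnegative, so (2.3) gives $\varphi_{\epsilon_{k+1}}\le e^{\omega_k}\varphi_{\epsilon_k}$. Write $\lambda_k=\epsilon_k^{h_j}$. By (2.6), (3.3) and the induction hypothesis,

$$\begin{aligned}v_{k+1}&\le e^{\omega_k}\Big[(1-\theta_1\lambda_k)v_k+C\lambda_k\sum_{i\in D_j}\epsilon_k^{\gamma_{ij}}P\{x_k=i\}\Big]\\&\le e^{\omega_k}\Big[e^{-\theta_1\lambda_k}v_k+C\big(1-e^{-\theta_1\lambda_k}\big)z_k(j)\Big].\end{aligned}$$

Comparison with (3.1) gives $v_n\le C\exp(\sum_k\omega_k)\,y_n^{\theta_1}(j)$, which proves (i).

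(ii) Take $\theta_2=2B$, and let $p_n(j)$ be the supremum of $P\{x_n=j\}$ over switching processes.

Suppose that $i\in D_j$, $m\le k\le n$ and $M\le\Lambda_j(m,k)\le M+1$. Starting from $x_m=i$, use the selection of Proposition 3.3 until $j$ is hit, and that of Proposition 3.2 afterwards. This rule gives

$$P\{x_n=j\mid x_m=i\}\ge c\,\epsilon_k^{\gamma_{ij}}e^{-B\Lambda_j(k,n)}. \tag{3.7}$$

Put $w_k=e^{-B\Lambda_j(k,n)}$. We claim that

$$p_n(j)\ge cw_0,\qquad p_n(j)\ge c\,z_k(j)w_k\quad(0\le k\le n). \tag{3.8}$$

The first inequality is Proposition 3.2 with $x_0=j$. It implies the second when $\Lambda_j(0,k)<M$, because $z_k(j)\le1$.

If instead $\Lambda_j(0,k)\ge M$, there is an $m$ as in (3.7), since each term of $\Lambda_j$ is at most $1$. For $i\in D_j$, the induction hypothesis and (3.2) give a process with $P\{x_m=i\}\ge cy_m(i)\ge cy_k(i)$. Continue it by the rule in (3.7), and maximize over $i$. This proves (3.8).

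Solving (3.1) with $\theta=2B$ gives

$$y_n(j)=w_0^2+\sum_{k<n}z_k(j)(w_{k+1}^2-w_k^2).$$

Since $w_k\le w_{k+1}\le e^Bw_k$ and $w_n=1$, (3.8) yields

$$y_n(j)\le Cp_n(j)\Big[1+\sum_{k<n}(w_{k+1}-w_k)\Big]\le2Cp_n(j).\qquad∎$$

**Remarks on Theorem 3.1** (1) The process in (ii), including its initial state, may depend on $n$ and $j$. By finite-horizon dynamic programming it can be taken to be Markov. Thus assuming the Markov property would not improve (i).

(2) If the states of $I$ are made absorbing, the theorem bounds from both sides the worst-case probability that $I$ has not been visited by time $n$. Section 3 of [1] gives an upper bound on this probability for the chain (1.1) under logarithmic schedules.

## 4. Asymptotic Analysis

Let $\{I,J\}$ be a partition of $\Omega$ with $J\ne\emptyset$, and put

$$\mathcal E_n=\sup P\{x_n\in J\},$$

where the supremum is over all admissible processes. Call $j$ *frozen* if $\sum_k\epsilon_k^{h_j}<\infty$. States of infinite depth are always frozen. In order of decreasing depth, define

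$$\Gamma_j=\begin{cases}0&\text{if }j\text{ is frozen},\\ \min_{i\in D_j}(\Gamma_i+\gamma_{ij})&\text{otherwise},\end{cases}\qquad\quad\Gamma=\min_{j\in J}\Gamma_j. \tag{4.1}$$

Thus $\Gamma$ is the least total entry cost of a sequence of strictly decreasing depth that leads from a frozen state to $J$. In Theorems 4.1 and 4.2 the constants may depend on the schedule.

**Theorem 4.1** Let $T_k$ be nonincreasing and tend to $0$.

(i) $\mathcal E_n\to0$ if and only if $\Gamma>0$.

Suppose further that $T_k=T/\log(k+2)$, so that $j$ is frozen exactly when $h_j>T$.

(ii) If $T$ is not one of the depths and $\Gamma<\infty$, then

$$c\,n^{-\Gamma/T}\le\mathcal E_n\le C\,n^{-\Gamma/T}\qquad(n\ge1).$$

If $T$ is not one of the depths and $\Gamma=\infty$, then $\mathcal E_n=O(e^{-n^b})$ for some $b>0$.

(iii) If $T$ is one of the depths and $\Gamma>0$, then $\mathcal E_n=O(n^{-b})$ for some $b>0$.

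**Proof** By Theorem 3.1 it suffices to estimate $y_n(j)$ for an arbitrary fixed $\theta$. All inductions run in order of decreasing depth.

For frozen $j$ we have $y_n(j)\ge e^{-\theta\Lambda_j(0,\infty)}>0$. For the other states, $y_n(j)\ge z_n(j)$. By induction,

$$y_n(j)\ge c\,\epsilon_n^{\Gamma_j}. \tag{4.2}$$

This gives the necessity in (i) and the lower bound in (ii).

For a state $j$ that is not frozen, (3.1) and (3.2) give

$$y_n(j)\le z_m(j)+e^{-\theta\Lambda_j(m,n)}\qquad(m\le n). \tag{4.3}$$

Suppose that $\Gamma_j>0$. Then $j$ is not frozen, and every $i\in D_j$ has $\Gamma_i>0$ or $\gamma_{ij}>0$. By induction $z_m(j)\to0$. Letting first $n$ and then $m$ tend to infinity in (4.3) shows that $y_n(j)\to0$. This completes (i).

For (ii), take $m=\lfloor n/2\rfloor$. A state that is not frozen has $h_j<T$, so $\Lambda_j(m,n)\ge cn^{1-h_j/T}$. Also $\epsilon_m\le C\epsilon_n$. Induction in (4.3) gives $y_n(j)\le C\epsilon_n^{\Gamma_j}+Ce^{-n^b}$ for some $b>0$.

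For (iii), take $m=\lfloor\sqrt n\rfloor$. A state that is not frozen has $\Lambda_j(m,n)\ge c\log n$ for large $n$. The induction used for (i) then gives a polynomial bound whenever $\Gamma_j>0$. ∎

**Remark on Theorem 4.1** When $T$ equals a depth, the sets $\mathcal V_i$ alone need not determine the rate. Consider two states, with state $1$ absorbing and with probability $a/(k+2)$ of moving from $2$ to $1$, where $0<a<1$. Here $h_2=T$, and $P\{x_n=2\mid x_0=2\}$ is comparable to $n^{-a}$.

The lower bounds above may use a different process for each $n$. The next theorem concerns a single process.

**Theorem 4.2** Let $T_k$ be nonincreasing and tend to $0$, and let $\Gamma<\infty$.

(i) For every positive sequence $\zeta_n\to0$, some switching process satisfies

$$\limsup_n\frac{P\{x_n\in J\}}{\zeta_n\epsilon_n^\Gamma}=\infty.$$

(ii) Assume in addition that

(R) there is $s<\infty$ with $\sum_k\epsilon_k^s=\infty$ such that, for all $i\ne j$, some path from $i$ to $j$ has total cost at most $s$ under some selection.

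Then some switching process satisfies $\limsup_n\epsilon_n^{-\Gamma}P\{x_n\in J\}>0$.

**Proof** (i) Choose increasing times $n_l$ with $\zeta_{n_l}\le4^{-l}$, for $l\ge1$. With probability $2^{-l}$, run the process supplied by Theorem 3.1(ii) for time $n_l$ and a state $j\in J$ with $\Gamma_j=\Gamma$. Now use (4.2).

(ii) Unwinding (4.1) gives states $i_0,\dots,i_r$ of decreasing depth, of which only $i_0$ is frozen, such that

$$i_r\in J,\qquad\Gamma_{i_r}=\Gamma,\qquad\Gamma_{i_l}=\Gamma_{i_{l-1}}+\gamma_{i_{l-1}i_l}.$$

We claim that, for every $m$ and all sufficiently large $n$, some switching rule achieves

$$P\{x_n=i_l\mid x_m=i_0\}\ge c\,\epsilon_n^{\Gamma_{i_l}}, \tag{4.4}$$

with $c$ independent of $m$ and $n$.

For $l=0$ this is Proposition 3.2. For $l>0$, choose $m'$ with $M\le\Lambda_{i_l}(m',n)\le M+1$. Since $i_l$ is not frozen, such an $m'$ exists for large $n$ and tends to infinity with $n$. Use (4.4) for $i_{l-1}$ at time $m'$, followed by (3.7) with $k=n$. This proves the claim.

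Under (R), the process can be brought to $i_0$ almost surely from any time and state. Indeed, in each block of $N$ steps it can attempt a simple path to $i_0$ of cost at most $s$. An attempt begun at time $k$ succeeds with conditional probability at least $c\epsilon_{k+N}^s$. These bounds have infinite sum over the blocks, because $\epsilon_k$ is monotone.

Suppose that the process has been defined up to a time $t$. Choose $m>t$ so that these attempts reach $i_0$ by time $m$ with probability at least $1/2$. Then choose $t'>m$ so large that (4.4), with $l=r$ and $n=t'$, holds for every starting time in $[t,m]$. On reaching $i_0$ in that interval, follow the corresponding rule. This gives $P\{x_{t'}\in J\}\ge c\epsilon_{t'}^\Gamma/2$. Repeat the construction from $t'$. ∎

**Remarks on Theorem 4.2** (1) Under (R), Theorems 4.1 and 4.2 show that every admissible process converges to $I$ in probability if and only if $\Gamma>0$.

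(2) Without (R), convergence of every process need not be uniform. Allow only the moves $1\to2$, with cost anywhere in $[0,\infty]$, and $2\to3$, with cost $0$. For $J=\{2\}$ we have $\Gamma=0$, although every admissible process spends finite expected time in $J$.

Since the constants in Theorem 3.1 do not depend on the schedule, we can also optimize the schedule for a given horizon. Put $\alpha_j=0$ if $h_j=\infty$, and otherwise

$$\alpha_j=\min_{i\in D_j}\Big(\alpha_i+\frac{\gamma_{ij}}{h_j}\Big),$$

where $0/0=0$ and $\gamma/0=\infty$ for $\gamma>0$.

**Theorem 4.3** Let $\mathcal E_n^*$ be the infimum of $\mathcal E_n$ over nonincreasing schedules. Then

$$\lim_{n\to\infty}\frac{-\log\mathcal E_n^*}{\log n}=\min_{j\in J}\alpha_j.$$

**Proof** Fix a schedule, a state $j$ with $0<h_j<\infty$, and $i\in D_j$. Let $m$ be the number of times $k<n$ with $\epsilon_k^{h_j}>1/n$. Then $\Lambda_j(m,n)\le1$, so $y_n(j)\ge e^{-\theta}y_m(j)$. If $m=0$, then $y_m(j)=1$. Otherwise (3.2) gives

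$$y_m(j)\ge z_{m-1}(j)\ge n^{-\gamma_{ij}/h_j}y_n(i).$$

If $h_j=0$ and $\gamma_{ij}=0$, then $y_n(j)\ge z_n(j)\ge y_n(i)$. By induction, $y_n(j)\ge cn^{-\alpha_j}$ for every state and every schedule.

Conversely, use one stage of length $\lfloor n/N\rfloor$ for each finite depth $h$, in decreasing order. During that stage put $\epsilon_k=(\log^2n/n)^{1/h}$, or $\epsilon_k=e^{-n}$ if $h=0$. Keep the temperature constant after the last stage. For large $n$ this schedule is nonincreasing.

Inequality (4.3) holds for every state of finite depth. Across the stage belonging to $h_j$, its exponential term is at most $e^{-c\log^2n}$. By induction, from the end of that stage onward $y_k(j)\le n^{-\alpha_j+o(1)}$, where $\alpha_j=\infty$ means decay faster than every power. Theorem 3.1 completes the proof. ∎

We now compare these results with earlier ones. Suppose first that there is a single selection, that it is irreducible, and that its invariant law at $j$ has order $W_j$. Apply Theorem 3.1 to a constant schedule $\epsilon$ and let $n\to\infty$. The law of the $V$-chain tends to the invariant law. Meanwhile $y_n(j)\to\epsilon^{\Gamma_j}$, where only the states of infinite depth are frozen. As the constants do not depend on $\epsilon$, it follows that $\Gamma_j=W_j$ whenever no state of finite depth is frozen.

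In particular, let $Q$ be symmetric and irreducible, and let $I$ be the set of minimum energy states. By Example 2.2, the largest finite depth is Hajek's constant $d^*\le U^*$. For $T>d^*$ we obtain $\Gamma=\min_JU-\min_\Omega U$, which is the exponent $\gamma$ of [1]. This special case is known; see [6], where limiting constants are also found. Likewise, for a single irreducible selection and $J=\{j:W_j>0\}$, the limit in Theorem 4.3 was determined in [7] and [8].

For nonsymmetric $Q$ the exponent of [1] can be wrong.

**Example 4.1** Let $\Omega=\{1,\dots,5\}$, $U=(0,4,6,6,11)$ and $I=\{1\}$. Put

$$q_{12}=q_{23}=q_{45}=q_{51}=1,\qquad q_{31}=q_{34}=\tfrac12.$$

For $j=2,3,4,5$, the values of $U_{Ij}$ are $4,6,6,11$, and those of $U_{jI}$ are $2,0,5,0$. The aperiodicity condition of [1] holds because the chain can wait at state $1$. Thus [1, Theorem 4.2] asserts that $P\{x_k=1\}\to1$ for $T>5$.

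Let $n_{ij}$ be the expected number of jumps from $i$ to $j$ before time $n$. Counting entrances and exits at states $2$, $3$ and $4$ gives

$$n_{12}\le n_{23}+1,\qquad n_{23}\le2n_{34}+1,\qquad n_{34}\le n_{45}+1.$$

Hence

$$\sum_{1\le k<n}k^{-4/T}P\{x_k=1\}\le2\sum_{1\le k<n}k^{-5/T}+O(1).$$

For $T>5$ this forces $\liminf_kP\{x_k=1\}=0$. The proof in [1] relies on part (ii) of its Lemma, which fails when the polynomial factor there has positive degree. ◀

We close by showing that the worst case cannot be found by applying the matched-exponent theory to one selection at a time.

**Example 4.2** In the star of Example 2.3, take $T_k=T/\log(k+2)$ with $T>H-U_1+\delta$.

Suppose first that the error on each directed edge is constant in time. The invariant law at leaf $j$ then has order $\max_lv_l-v_j\ge U_j-U_1-2\delta$. By the comparison above, the chain converges to the set of leaves whose energy is within $2\delta$ of the minimum.

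Now let the errors vary. The function $t\mapsto(t-2\delta)^+$ is superadditive on $[0,\infty)$, so (4.1) gives

$$\Gamma_j=\sum_{l=1}^{j-1}(U_{l+1}-U_l-2\delta)^+.$$

The loss of $2\delta$ can thus occur once for every energy level. Condition (R) holds. If all consecutive gaps are at most $2\delta$, Theorem 4.2 produces errors of size $\delta$ for which $\limsup_nP\{x_n=r\}>0$. This happens however far $U_r$ lies above the minimum. ◀

## 5. Conclusion

We have determined what power-law bounds on the transition probabilities guarantee about a finite-state annealing process under a nonincreasing schedule. The answer is expressed by the depths (2.1), the entry costs (2.2) and the recursion (3.1). It gives a criterion for uniform convergence, the exact worst-case exponent for noncritical logarithmic cooling, and the best exponent for a fixed horizon.

Two questions remain open here. Our formulas minimize over all selections and forests, and we have not given an efficient way to evaluate them. We have also not characterized convergence of each individual process when (R) fails.

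## 6. Appendix

**Proof of the Lemma** Choose $L^*\in\mathcal G$ to maximize the sum of the coordinates of $\varphi^*=(\kappa-L^*)^{-1}g$. Suppose that $((\kappa-L)\varphi^*)(x)<g(x)$ for some $L\in\mathcal G$ and some $x$.

Replace row $x$ of $L^*$ by row $x$ of $L$. The resulting generator $L'$ belongs to $\mathcal G$, because rows are chosen independently. The vector $g-(\kappa-L')\varphi^*$ is nonnegative and nonzero. Since $(\kappa-L')^{-1}$ is nonnegative and injective, the vector $(\kappa-L')^{-1}g-\varphi^*$ is also nonnegative and nonzero. This contradicts the choice of $L^*$.

Therefore $(\kappa-L)\varphi^*\ge g$ for every $L\in\mathcal G$. Applying $(\kappa-L)^{-1}$ gives $\varphi^*\ge(\kappa-L)^{-1}g$. Hence $\varphi^*=\varphi$, and the Lemma follows. ∎
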